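# Topological gradient descent from almost every level set function: global convergence for convex problems with smoothing derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** The level set method driven by the topological derivative, with an Armijo line search, is analyzed in function space in dimension $m\ge2$. The derivative is assumed to be smoothing of order $r\in(0,2)$, as in source problems and filtered design problems. For convex functionals the shapes are shown to form a minimizing sequence for almost every initial function in $C^\beta$, $0\le\beta<r$. Nothing is assumed about the iterates, and an optimal shape need not exist. In contrast, every initial function that is $C^r$ and nonzero on some ball makes the method stall for some convex quadratic functional. For almost every continuous initial function and constant trial steps, the error is $O(k^{-p})$ for all $p<1$, and the exponent 1 is optimal. For nonconvex functionals satisfying an additional Hölder estimate, growing trial steps give linear convergence from a regular start to a topologically stationary shape, for almost every volume weight.

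**Keywords:** descent algorithm, global convergence, level set method, occupation density, prevalence, topological derivative.

## 1. Introduction

We consider the *topology optimization problem*

$$\text{minimize } J(\Omega)\quad\text{over open sets }\Omega\subset D, \tag{1}$$

where $D\subset\mathbf R^m$, $m\ge2$, is a bounded domain with smooth boundary. A widely used method represents the shape by a continuous function and iterates

$$\Omega_k=\{\phi_k<0\},\qquad \phi_{k+1}=\phi_k+\tau_kq_k. \tag{2}$$

Here $q_k$ is the topological derivative of $J$ at $\Omega_k$ (Sokołowski and Żochowski, 1999) with its sign reversed inside $\Omega_k$, and $\tau_k$ comes from a line search. Hintermüller (2005) formulated (2) as the topological phase of a serial shape and topology algorithm, building on Burger, Hackl and Ring (2004). The method of Amstutz and Andrä (2006) is a normalized version of (2).

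The purpose of (2) is to reach the optimum without a good guess of its topology. Hintermüller (2005) supports this by computations, but gives no convergence theorem for it. Amstutz (2011) analyzes the method for a planar source problem. Wachsmuth and Wachsmuth (2025) study a related local Newton method, and Schulz (2026) identifies (2) as a sharp-interface limit of mirror descent. The differential calculus with respect to $\phi$ used in these later works requires $\nabla\phi\ne0$ on $\{\phi=0\}$. This condition fails whenever the topology changes. Moreover, (1) often has no solution, and then a minimizing sequence has to become arbitrarily fine.

Global results exist for other algorithms. These either select the set to be switched directly (Manns et al., 2023; Wachsmuth, 2024) or work with densities (Keith et al., 2025). For thresholding, which corresponds to $\tau_k=\infty$, see Chambolle, Mazari-Fouquer and Privat (2025). To our knowledge, it has remained open whether the line search iteration (2) reaches the infimum without hypotheses on its iterates, even for the quadratic model problem of Hintermüller (2005).

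We answer this question for functionals whose derivative is smoothing of order $r\in(0,2)$, a class that contains the model problem. The line search is the Armijo rule of Algorithm 2.1, and "almost every" is meant in the sense of prevalence.

- Let $0\le\beta<r$. For almost every $\phi_0\in C^\beta$ and every convex $J$ of the class, $J(\Omega_k)$ decreases to the global infimum. With constant trial steps the error is $O(k^{-p})$ for all $p<1-\beta/r$ (Theorem 4.1).
- If, in addition, $\beta\ge1$ and the optimum is nondegenerate, its topology is found after finitely many steps. Growing trial steps then give a linear rate (Theorem 4.2).
- The first statement fails for every $\phi_0$ that is $C^r$ and nonzero on some ball. This includes the signed distance function of any smooth shape (Theorem 5.1). For $\beta=0$, the limiting exponent 1 is attained by the model problem (Theorem 5.2).
- Convexity can be dropped if the derivative satisfies one more Hölder estimate and a term $\int_\Omega\mu\,dx$ is added. For almost every weight $\mu\in C^\beta$, growing trial steps then give linear convergence from a regular start to a topologically stationary shape (Theorem 6.1).

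The mechanism is as follows. The line search can stall only if $\phi_k$ becomes flat near its zero level. Since the increments in (2) lie in $C^r$, they cannot cancel the fine oscillations of a rougher $\phi_0$. Theorem 3.1 makes this quantitative, simultaneously for *all* perturbations in $C^r$. This uniformity is essential, because the increments themselves depend on $\phi_0$.

Several ideas come from elsewhere. A random initial perturbation stabilizes the "follow the leader" rule in online learning (Hannan, 1957; Kalai and Vempala, 2005), and inequality (14) below is the basic estimate of that theory. The regularizing effect of rough functions, and its prevalence, are known for differential equations driven by paths (Catellier and Gubinelli, 2016; Galeati and Gubinelli, 2022). The concentration argument in Lemma 3.1 is modeled on the treatment of finite-dimensional families by Shmerkin and Suomala (2018).

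Section 2 introduces the functionals and the algorithm. Section 3 contains the uniform estimate for rough functions. Convex problems are treated in Section 4, sharpness in Section 5, and nonconvex problems in Section 6.

## 2. Topological sensitivity and the descent method

### 2.1. Smoothing functionals

Fix $r\in(0,2)$. For $0\le\beta<2$ we write $C^\beta=C^\beta(\overline D)$, with norm $\|\cdot\|_\beta$. Thus $\|\cdot\|_0$ is the maximum norm. Let $\langle f,g\rangle=\int_Dfg\,dx$ and

$$Ig(x)=\int_D|x-y|^{r-m}|g(y)|\,dy .$$

Then $\|Ig\|_{L^1}\le C\|g\|_{L^1}$, and $\|Ig\|_0\le C\|g\|_{L^1}^{r/m}$ if $|g|\le1$. A shape is identified with its characteristic function in

$$\mathcal U=\{\chi\in L^\infty(D):0\le\chi\le1\}.$$

**Definition 2.1** *A functional $J:\mathcal U\to\mathbf R$ has the* gradient *$q:\mathcal U\to C^0$ if*

$$J(\chi')-J(\chi)=\int_0^1\langle q[\chi+t(\chi'-\chi)],\chi'-\chi\rangle\,dt\qquad\text{for all }\chi,\chi'\in\mathcal U .$$

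*It is* smoothing *(of order $r$) if there is $M>0$ such that, for all $\chi,\chi'\in\mathcal U$,*

$$\|q[\chi]\|_r\le M, \tag{3}$$

$$|q[\chi]-q[\chi']|\le M\,I(\chi-\chi')\quad\text{on }\overline D. \tag{4}$$

Only in Section 6 do we need the further estimate

$$\|q[\chi]-q[\chi']\|_\theta\le M\|I(\chi-\chi')\|_0\quad\text{for some }\theta\in(0,1). \tag{5}$$

Put $T=-q[\Omega]$ in $\Omega$ and $T=q[\Omega]$ in $D\setminus\Omega$. By (4), $T$ is the topological derivative away from $\partial\Omega$. The shape $\Omega$ is *topologically stationary* if

$$G(\Omega):=\int_D\max(-T,0)\,dx=\max_{\chi\in\mathcal U}\langle q[\Omega],\chi_\Omega-\chi\rangle$$

vanishes. Convexity of $J$ always means convexity on $\mathcal U$.

**Example 2.1** Let $A=(-\Delta)^{-1}$ with zero Dirichlet data, and let $f\in L^\infty(D)$. Let $\alpha_1,\alpha_2,\mu\ge0$ with $\alpha_1+\alpha_2>0$. The model problem of Hintermüller (2005, Section 6) is

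$$J(\chi)=\alpha_1\|A(\chi-f)\|_{L^2}^2+\alpha_2\|\nabla A(\chi-f)\|_{L^2}^2+\mu\int_D\chi\,dx .$$

With $K=2\alpha_1A^2+2\alpha_2A$, its quadratic part is $\frac12\langle K(\chi-f),\chi-f\rangle$, and $q[\chi]=K(\chi-f)+\mu$. The $W^{2,p}$ estimates give (3). The standard bounds on Green's function and its gradient give (4), and also (5) for $\theta<2-r$. Hence $J$ is convex and smoothing of every order $r<2$.

**Example 2.2** Let $J$ be a $C^{1,1}$ functional of the filtered design $\omega*\chi\in C^0$, where $\omega$ is a smooth kernel. Then $q[\chi]$ is the convolution of the reflected kernel with a finite measure that depends Lipschitz continuously on $\chi\in L^1$. Thus (3)–(5) hold. This covers filtered two-material problems in conduction and linear elasticity. Compliance is convex if the stiffness is affine in $\omega*\chi$.

### 2.2. The algorithm

**Algorithm 2.1**

(i) Choose $\phi_0\in C^0$, $\gamma,\zeta\in(0,1)$ and $\bar\tau>0$. Set $k:=0$ and $t_0:=0$.

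(ii) Put $\Omega_k=\{x\in D:\phi_k(x)<0\}$ and compute $q_k=q[\Omega_k]$.

(iii) Choose a trial step $\bar\tau_k\ge\bar\tau$. Let $\tau_k$ be the first element $\tau$ of $\{\zeta^l\bar\tau_k\}_{l\ge0}$ for which $\Omega'=\{\phi_k+\tau q_k<0\}$ satisfies

$$J(\Omega')-J(\Omega_k)\le-\gamma\int_{\Omega'\triangle\Omega_k}|q_k|\,dx. \tag{6}$$

(iv) Set $\phi_{k+1}=\phi_k+\tau_kq_k$, $t_{k+1}=t_k+\tau_k$ and $k:=k+1$. Go to (ii).

We speak of *constant* trial steps if $\bar\tau_k=\bar\tau$, and of *growing* trial steps if $\bar\tau_k=\bar\tau(1+t_k)$. For $k\ge1$ put $\psi_k=\phi_k/t_k$ and $\kappa_k=\tau_k/t_{k+1}\in(0,1)$. Then

$$\psi_{k+1}=(1-\kappa_k)\psi_k+\kappa_kq_k, \tag{7}$$

which is the update of Amstutz and Andrä (2006) up to normalization. We also write

$$\chi_k=\chi_{\Omega_k},\qquad E_k=\Omega_k\triangle\Omega_{k+1},\qquad P_k=\int_{E_k}|q_k|\,dx .$$

**Remark 2.1** In Hintermüller (2005) the right-hand side of (6) is $-\gamma\tau\|q_k\|^2$, with a suitable norm. That test can fail for all trial steps: if $\phi_k$ has no zero, short steps do not change the shape. We therefore compare with the decrease predicted by the topological derivative. A step that leaves the shape unchanged is accepted.

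Flatness near the zero level is measured by

$$\Lambda(\phi)=\sup_{\varepsilon>0}\frac1\varepsilon\,\big\|I\chi_{\{|\phi|\le\varepsilon\}}\big\|_0\in(0,\infty].$$

The functional $\Lambda$ is lower semicontinuous on $C^0$. For $c>0$ we have

$$\Lambda(c\phi)=\Lambda(\phi)/c,\qquad |\{|\phi|\le\varepsilon\}|\le(\operatorname{diam}D)^{m-r}\Lambda(\phi)\,\varepsilon. \tag{8}$$

**Lemma 2.1** *Assume (4) and $\Lambda(\phi_k)<\infty$. Then step (iii) terminates, $P_k=\langle q_k,\chi_k-\chi_{k+1}\rangle$, and*

$$\tau_k\ge\min\Big\{\bar\tau_k,\ \frac{\zeta(1-\gamma)}{M\Lambda(\phi_k)}\Big\}.$$

*Proof.* Let $\tau>0$ and $E=\Omega'\triangle\Omega_k$. We have $q_k<0$ on $\Omega'\setminus\Omega_k$ and $q_k>0$ on $\Omega_k\setminus\Omega'$. Hence $\langle q_k,\chi_{\Omega'}-\chi_k\rangle=-\int_E|q_k|$. Moreover,

$$|\phi_k|+|\phi_k+\tau q_k|=\tau|q_k|\quad\text{on }E. \tag{9}$$

By (4) and symmetry,

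$$\begin{aligned}
J(\Omega')-J(\Omega_k)+\int_E|q_k|&\le\frac M2\int_E\int_E|x-y|^{r-m}\,dy\,dx\\
&\le M\int_E\int_{E\cap\{|q_k|\le|q_k(x)|\}}|x-y|^{r-m}\,dy\,dx .
\end{aligned}$$

By (9), the inner domain of integration lies in $\{|\phi_k|\le\tau|q_k(x)|\}$. The last expression is therefore at most $M\tau\Lambda(\phi_k)\int_E|q_k|$. So (6) holds whenever $M\tau\Lambda(\phi_k)\le1-\gamma$. ∎

## 3. Irregular level set functions

**Definition 3.1** *Let $a>0$. A function $\phi\in C^0$ is* $a$-irregular *if there is a constant $C$ with*

$$\Lambda(\phi+g)\le C(1+\|g\|_r)^a\qquad\text{for all }g\in C^r .$$

*It is* irregular *if this holds for some $a$.*

We use the notion of "almost every" of Hunt, Sauer and Yorke (1992). A Borel subset $\mathcal A$ of a Banach space is *prevalent* if there is a random element $W$, with compactly supported law, such that $\mathbb P(\phi+W\in\mathcal A)=1$ for every $\phi$. A property holds for *almost every* $\phi$ if it holds on a prevalent set. Prevalent sets are dense, and countable intersections of them are prevalent.

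### 3.1. A random perturbation

After scaling and translation, $\overline D\subset(0,1)^m$ and $\operatorname{diam}D\le1$. We extend functions to the torus $\mathbf R^m/\mathbf Z^m$, increasing their norms by at most a fixed factor.

Fix $0\le\beta<b<r$ and $\phi\in C^\beta$. Put $\lambda=m-\max\{\beta,1\}>0$. Choose $\nu\in(0,1)$ with $\beta<b-\nu r$, and then $s$ with

$$\beta<s<\min\{b-\nu r,\ \beta+\nu\lambda\}. \tag{10}$$

Let $\vartheta\in C_c^\infty((-1,2)^m)$ satisfy $0\le\vartheta\le1$ and $\vartheta=1$ on $[0,1]^m$. For $j\ge2$ put $h_j=2^{-j}$ and $\varepsilon_j=h_j^s$, and define

$$w_j(x)=\sum_{z\in\mathbf Z^m}\xi_{j,z}\,\vartheta(2^jx-z),\qquad W=\sum_{j\ge2}\varepsilon_jw_j,\qquad X_j=\phi+\sum_{2\le i<j}\varepsilon_iw_i .$$

The $\xi_{j,z}$ are uniformly distributed on $[-1,1]$, are $2^j$-periodic in $z$, and are otherwise independent. Since $s>\beta$, the series converges in $C^\beta$, uniformly in the coefficients. Hence $W$ has a compactly supported law in $C^\beta$, and $\|X_j\|_\beta\le C$.

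For fixed $x$, the tail $\sum_{i\ge j}\varepsilon_iw_i(x)$ is symmetric and bounded by $c_0\varepsilon_j$, where $c_0=3^m/(1-2^{-s})$. It contains two independent uniform summands with amplitudes $\varepsilon_j$ and $\varepsilon_{j+1}$. It therefore has a density $\eta_{j,x}$ with

$$\operatorname{supp}\eta_{j,x}\subset[-c_0\varepsilon_j,c_0\varepsilon_j],\qquad \eta_{j,x}\le\frac1{2\varepsilon_j},\qquad \operatorname{Lip}\eta_{j,x}\le\frac1{\varepsilon_j^2}. \tag{11}$$

Also, $\eta_{j,x}(t)=\mathbb E\,\eta_{j+1,x}(t+\varepsilon_jw_j(x))$. For a cube $Q$ and a function $g$ let

$$L_j(Q,g)=\int_Q\eta_{j,x}\big(X_j(x)+g(x)\big)\,dx .$$

The integrands of both $L_j(Q,g)$ and $L_{j+1}(Q,g)$ vanish where $|X_j+g|>c_0\varepsilon_j$.

Let $\Pi_j$ be the set of affine functions with coefficients in $h_j^3\mathbf Z\cap[-h_j^{-3},h_j^{-3}]$.

**Lemma 3.1** *Almost surely, the following holds for all large $j$. For every dyadic cube $P\subset[0,1]^m$ of side at least $h_j$ and every $\pi\in\Pi_j$,*

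$$L_{j+1}(P,\pi)\le(1+j^{-2})L_j(P,\pi)+\frac{Cj^4}{\varepsilon_j}\max_Q\big|Q\cap\{|X_j+\pi|\le c_0\varepsilon_j\}\big| ,$$

*where $Q$ ranges over the dyadic subcubes of $P$ of side $h_j$.*

*Proof.* Fix $j,P,\pi$ and condition on the levels below $j$. The variables $Y_Q=L_{j+1}(Q,\pi)$ have means $L_j(Q,\pi)$. They take values in $[0,y]$, where $y$ is $2/\varepsilon_j$ times the maximum in the statement. We may assume $y>0$.

Sort the cubes into $4^m$ classes according to their position modulo 4. Within a class the $Y_Q$ are independent. With $\delta=j^{-2}$, convexity of the exponential gives

$$\mathbb E\,e^{\delta Y_Q/y}\le\exp\big(\delta(1+\delta)\,\mathbb EY_Q/y\big).$$

By Markov's inequality, each class satisfies $\sum Y_Q\le(1+\delta)\sum\mathbb EY_Q+j^4y$, except with probability at most $e^{-j^2}$. There are only $e^{O(j)}$ pairs $(P,\pi)$, so the Borel–Cantelli lemma applies. ∎

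### 3.2. An estimate for all smooth perturbations

**Lemma 3.2** *Almost surely there are $\rho_0,C>0$ such that*

$$\big|Q_0\cap\{|\phi+W+g|\le\varepsilon\}\big|\le C\varepsilon\rho^{m-b}$$

*for all $\varepsilon>0$, all dyadic cubes $Q_0$ of side $\rho\le\rho_0$, and all periodic $g$ with $\|g\|_r\le\rho^{b-r}$.*

*Proof.* Fix a realization for which Lemma 3.1 holds. Let $\rho=2^{-n}$ with $n$ large, and let $R=\rho^{b-r}$. Denote by $\mathcal G$ the set of functions $g+c$ with $\|g\|_r\le R$ and $c\in\mathbf R$. Let $S_j$ be the supremum of $L_j(Q_0,g)$ over $g\in\mathcal G$ and over all dyadic cubes $Q_0$ of side $\rho$. The constants below do not depend on $n$, $j$ or $g$.

Integrating $L_j(Q_0,g+c)$ over $|c|\le\varepsilon+c_0\varepsilon_j$ gives

$$\big|Q_0\cap\{|X_j+g|\le\varepsilon\}\big|\le2(\varepsilon+c_0\varepsilon_j)S_j\qquad(g\in\mathcal G,\ \varepsilon>0). \tag{12}$$

Since $X_j\to\phi+W$ uniformly, it suffices to show that $S_j\le C\rho^{m-b}$ for all $j\ge n_1:=\lceil n/(1-\nu)\rceil$. By (10) we have $s<b(1-\nu)$, so

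$$S_{n_1}\le\rho^m/\varepsilon_{n_1}\le C\rho^{m-b}.$$

We now estimate $S_{j+1}$ in terms of $S_j$. Let $j\ge n_1$, $h=h_j$ and $H=2^{-\lceil(1-\nu)j\rceil}$. Then $h\le H\le\rho$, and $H$ is comparable to $h^{1-\nu}$. Since $R\le h^{b-r}$, (10) gives

$$RH^r\le h^{b-\nu r}=o(j^{-2}\varepsilon_j). \tag{13}$$

Fix $g\in\mathcal G$ and $Q_0$. Put $F=X_j+g$ and $Z=\{|F|\le(c_0+1)\varepsilon_j\}$, and divide $Q_0$ into dyadic cubes $P$ of side $H$.

*Step 1: reduction to affine functions.* If $|F|>c_0\varepsilon_j$ on $P$, then $L_{j+1}(P,g)=0$. Otherwise $|g|\le C$ at some point of $P$. Take the Taylor polynomial of $g$ at that point, of degree one if $r>1$ and of degree zero otherwise. Its coefficients are bounded by $C(1+R)\le h^{-3}$. Rounding them and using (13), we find $\pi\in\Pi_j$ with $|g-\pi|\le j^{-2}\varepsilon_j$ on $P$. By (11),

$$|L_i(P,g)-L_i(P,\pi)|\le Cj^{-2}\varepsilon_j^{-1}|P\cap Z|\qquad(i=j,\ j+1).$$

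Apply Lemma 3.1, sum over $P$, and use (12). This gives

$$L_{j+1}(Q_0,g)\le(1+Cj^{-2})S_j+Cj^4\sum_Py_P,\qquad y_P=\varepsilon_j^{-1}\max_{Q\subset P}|Q\cap Z| .$$

*Step 2: the error is small relative to $S_j$.* Suppose $y_P>0$. Choose a maximizing cube $Q$ and a point $x_0\in Q\cap Z$. Let $v=\nabla X_j(x_0)+\nabla g(x_0)$, where the first term is omitted if $\beta\le1$ and the second if $r\le1$. By Taylor's formula, (13) and $\varepsilon_j\le h^\beta$,

$$|F(x)-v\cdot(x-x_0)|\le C\varrho^\beta\qquad\text{for }|x-x_0|\le\sqrt m\,\varrho,\quad\varrho\in\{h,H\}.$$

Put $\sigma(\varrho)=\min\{\varrho^{m-\beta},\varrho^{m-1}/|v|\}$, with $1/0=\infty$.

For $\varrho=h$ we see that $Q\cap Z$ lies in the slab $|v\cdot(x-x_0)|\le Ch^\beta$. Hence $|Q\cap Z|\le Ch^\beta\sigma(h)$.

For $\varrho=H$ we see that $|F|\le CH^\beta$ on the part of $B_H(x_0)$ where $|v\cdot(x-x_0)|\le H^\beta$. Hence, with $3P$ denoting the concentric cube of side $3H$,

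$$|3P\cap\{|F|\le CH^\beta\}|\ge cH^\beta\sigma(H).$$

Since $\sigma(h)\le(h/H)^\lambda\sigma(H)$, these two bounds yield

$$y_P\le Ch^{\beta+\nu\lambda-s}\,H^{-\beta}\,|3P\cap\{|F|\le CH^\beta\}| .$$

The cubes $3P$ have bounded overlap and are covered by $3^m$ dyadic cubes of side $\rho$. So (12), with $\varepsilon=CH^\beta$, gives $\sum_Py_P\le Ch^{\beta+\nu\lambda-s}S_j$.

Combining the two steps, we obtain

$$S_{j+1}\le\big(1+Cj^{-2}+Cj^42^{-j(\beta+\nu\lambda-s)}\big)S_j .$$

By (10), the product of these factors converges. ∎

**Theorem 3.1** *Let $0\le\beta<r$. Almost every $\phi\in C^\beta$ is $a$-irregular for every $a>\beta/(r-\beta)$.*

*Proof.* It suffices to treat one value of $a$. Define $b\in(\beta,r)$ by $a=b/(r-b)$. By lower semicontinuity of $\Lambda$, the $a$-irregular functions form an $F_\sigma$ set. We show that $\phi+W$ belongs to it whenever the conclusion of Lemma 3.2 holds.

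Given $g$, let $\ell\le\rho_0$ be the largest dyadic number with $\|g\|_r\le\ell^{b-r}$. Let $Z=D\cap\{|\phi+W+g|\le\varepsilon\}$. Covering balls by dyadic cubes of side $\min\{\rho,\ell\}$, we get

$$|Z\cap B_\rho(x)|\le C\varepsilon\rho^m\min\{\rho,\ell\}^{-b}\qquad\text{for dyadic }\rho\le1 .$$

Since $b<r$, summation over these $\rho$ gives

$$I\chi_Z(x)\le C\varepsilon\sum_\rho\rho^r\min\{\rho,\ell\}^{-b}\le C\varepsilon\ell^{-b}\le C\varepsilon(1+\|g\|_r)^a .\qquad∎$$

**Remark 3.1** The proof gives an explicit initialization. For any $\phi\in C^\beta$ and any $\delta>0$, the function $\phi+\delta W$ is almost surely $a$-irregular. If $r>1$, the perturbation can thus be arbitrarily small in $C^1$.

## 4. Global convergence for convex functionals

**Lemma 4.1** *Let $J$ be smoothing and let $\phi_0$ be $a$-irregular. Then Algorithm 2.1 is well defined, and $t_k\ge ck^{1/(1+a)}$ for some $c>0$.*

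*Proof.* By (3), $\|\phi_k-\phi_0\|_r\le Mt_k$. Hence $\Lambda(\phi_k)\le C(1+t_k)^a$, and Lemma 2.1 gives $\tau_k\ge c(1+t_k)^{-a}$. It follows that $(1+t_{k+1})^{1+a}\ge(1+t_k)^{1+a}+c$. ∎

A convex smoothing functional is continuous in $L^2$ and hence weakly lower semicontinuous. It therefore has a minimizer $\chi^*\in\mathcal U$, which need not be a shape. We write $J^*=J(\chi^*)$ and $e_k=J(\Omega_k)-J^*$.

**Theorem 4.1** *Let $J$ be convex and smoothing, and let $\phi_0$ be $a$-irregular. Then*

$$J(\Omega_k)\downarrow J^*=\inf_\Omega J(\Omega)\qquad\text{and}\qquad G(\Omega_k)\to0 .$$

*With constant trial steps, $e_k\le Ck^{-1/(1+a)}$.*

*In particular, let $0\le\beta<r$. For almost every $\phi_0\in C^\beta$, these limits hold simultaneously for all convex smoothing $J$, and constant trial steps give $e_k=O(k^{-p})$ for every $p<1-\beta/r$.*

*Proof.* The function $\chi_k$ minimizes $\langle\phi_k,\cdot\rangle$ over $\mathcal U$. Thus $B_k:=\langle\phi_k,\chi^*-\chi_k\rangle\ge0$, and

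$$B_{k+1}\le B_k+\tau_k\langle q_k,\chi^*-\chi_{k+1}\rangle=B_k+\tau_k\langle q_k,\chi^*-\chi_k\rangle+\tau_kP_k .$$

Convexity and (6) give

$$B_{k+1}\le B_k-\tau_ke_k+\frac{\tau_k}\gamma(e_k-e_{k+1}). \tag{14}$$

For $k\ge1$ let $V_k=B_k/t_k+e_k/\gamma$. Divide (14) by $t_{k+1}$, and use $\kappa_k<1$ and $e_{k+1}\le e_k$. Then

$$V_{k+1}\le V_k-\kappa_k(B_k/t_k+e_k)\le(1-\gamma\kappa_k)V_k. \tag{15}$$

By Lemma 4.1, $\prod_{j=1}^{k-1}(1-\kappa_j)=t_1/t_k\to0$. Hence $\sum\kappa_j=\infty$, and (15) shows that $e_k\to0$. In particular, $J^*$ is the infimum over shapes.

Move from $\chi_k$ a fraction $\delta\in(0,1)$ of the way to a maximizer in the definition of $G(\Omega_k)$. By (4), this gives $J^*\le J(\Omega_k)-\delta G(\Omega_k)+C\delta^2$. So $G(\Omega_k)\le e_k/\delta+C\delta$ for every such $\delta$, and $G(\Omega_k)\to0$.

With constant trial steps, summing (14) yields

$$t_ke_k\le\sum_{j<k}\tau_je_j\le\|\phi_0\|_{L^1}+\bar\tau e_0/\gamma .$$

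The rate follows from Lemma 4.1, and the last assertion from Theorem 3.1. ∎

**Theorem 4.2** *In the setting of Theorem 4.1, let $r>1$ and $\phi_0\in C^1$. Suppose that $q^*=q[\chi^*]$ has no zero on $\partial D$ and that $\nabla q^*\ne0$ on $\{q^*=0\}$. Then $\Omega^*=\{q^*<0\}$ is optimal, $\psi_k\to q^*$ in $C^1$, and $\Omega_k$ is isotopic to $\Omega^*$ for all large $k$. With growing trial steps there is $\varrho\in(0,1)$ such that*

$$e_k+|\Omega_k\triangle\Omega^*|^2\le C\varrho^k .$$

*Proof.* The zero set of $q^*$ is null, so the optimality condition gives $\chi^*=\chi_{\Omega^*}$. Convexity gives $e_k\ge\int_{\Omega_k\triangle\Omega^*}|q^*|$. Since $|\{|q^*|\le\varepsilon\}|\le C\varepsilon$, we obtain

$$|\Omega_k\triangle\Omega^*|\le\inf_{\varepsilon>0}\,(C\varepsilon+e_k/\varepsilon)\le C\sqrt{e_k}\to0 .$$

By (4), $q_k\to q^*$ uniformly. By (3), the convergence also holds in $C^1$. As $t_k\to\infty$,

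$$\psi_k=\frac1{t_k}\Big(\phi_0+\sum_{j<k}\tau_jq_j\Big)\to q^*\quad\text{in }C^1 .$$

For large $k$, all convex combinations of $\psi_k$ and $q^*$ have $0$ as a regular value and do not vanish on $\partial D$. This gives the isotopy.

For large $k$ we also have $|B_\rho(x)\cap\{|\psi_k|\le\varepsilon\}|\le C\varepsilon\rho^{m-1}$, uniformly in $k$, $x$, $\rho$ and $\varepsilon$. Since $r>1$, it follows that $\Lambda(\psi_k)\le C$, that is, $\Lambda(\phi_k)\le C/t_k$. With growing trial steps, Lemma 2.1 gives $\tau_k\ge ct_k$. Thus $\kappa_k$ is bounded away from zero, and (15) gives the linear rate. ∎

The last step is analogous to the linear rate of conditional gradient methods at nonsingular solutions; see Dunn (1979).

**Remark 4.1** For smoothing $J$ and irregular $\phi_0$, the flow $\partial_t\phi=q[\{\phi<0\}]$ has a unique global solution in $C^0$, and its zero level is always a null set. Indeed,

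$$\{\phi<0\}\triangle\{\phi'<0\}\subset\{|\phi|\le\|\phi-\phi'\|_0\}. \tag{16}$$

By (4), the right-hand side of the flow is therefore Lipschitz on sets where $\Lambda$ is bounded. Up to time $t$, every solution and every Picard iterate stays in the uniform closure of $\phi_0+\{\|g\|_r\le Mt\}$, which is such a set.

**Remark 4.2** Irregularity is preserved by adding a $C^r$ function and by composing with a $C^2$ diffeomorphism of $\overline D$. In a serial method whose shape phases transport $\phi$ by such diffeomorphisms, Theorem 4.1 therefore applies to every topological phase. Since $e_k\le G(\Omega_k)$, the stopping test $G(\Omega_k)\le\delta$ is eventually met and certifies global optimality up to $\delta$.

## 5. Sharpness

We first show that the restriction $\beta<r$ in Theorem 4.1 cannot be removed.

**Theorem 5.1** *Let $\phi_0\in C^0$ be of class $C^r$ and nonzero on some ball in $D$. Then there is a convex quadratic smoothing $J$ for which $\Omega_0$ is not topologically stationary, but Algorithm 2.1 never leaves $\Omega_0$, whatever its parameters. If $\phi_0$ is $C^\infty$ on the ball, one can take $J$ from Example 2.1, with $\mu=0$ and a suitable $f\in L^\infty(D)$.*

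*Proof.* Let $0\le\omega\le1$ be smooth, compactly supported in the ball, and equal to 1 on a smaller ball $B$. Put

$$g=\omega\phi_0,\qquad Y(\chi)=\langle g,\chi-\chi_0\rangle=\int_D|g|\,|\chi-\chi_0|\,dx,\qquad y_0=\int_B|g|\,dx .$$

Let $J=-Y+Y^2/y_0$. This functional is convex and smoothing. We have $q_0=-g$ and $G(\Omega_0)=\|g\|_{L^1}>0$.

As long as the shape is $\Omega_0$, every trial function has the form $(1-t\omega)\phi_0$ with $t>0$. Its negative set $\Omega'$ either equals $\Omega_0$ or differs from it on all of $B$. In the second case $Y(\Omega')\ge y_0$, so $J(\Omega')\ge J(\Omega_0)$ and (6) fails.

If $g$ is smooth, solve $2(\alpha_1-\alpha_2\Delta)v=\Delta^2g$, with zero boundary data if $\alpha_2>0$. Then $v\in L^\infty(D)$ and $Kv=g$. Take $f=\chi_0+\delta v$ and $\mu=0$ in Example 2.1. Then $q_0=-\delta g$, and the Cauchy–Schwarz inequality for $K$ gives

$$J(\chi)-J(\chi_0)\ge-\delta Y(\chi)+\frac{Y(\chi)^2}{2\langle g,v\rangle}.$$

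For small $\delta>0$ the same argument applies. ∎

Thus a nonstationary shape need not admit any decreasing step of the form (2), contrary to an assertion in Section 5 of Hintermüller (2005). The theorem also shows that reinitialization to the signed distance function of a smooth shape forfeits the guarantee of Theorem 4.1.

Next we determine the rate for gray-valued data, for which no optimal shape exists.

**Theorem 5.2** *Consider Example 2.1 with $\mu=0$ and $f_0\le f\le1-f_0$ for some $f_0>0$. Use constant trial steps. If $\phi_0$ is $a$-irregular, then*

$$\sum_{j\ge k}e_j\ge ck^{-a}\qquad\text{for all }k\ge1,$$

*with some $c>0$. Consequently, for almost every $\phi_0\in C^0$, the estimate $e_k=O(k^{-p})$ holds for every $p<1$ and for no $p>1$.*

*Proof.* Here $\chi^*=f$ and $J^*=0$. The quantity $B_k$ from the proof of Theorem 4.1 satisfies $B_k\ge f_0\|\phi_k\|_{L^1}$. By (8), $|\phi_k|\ge c/\Lambda(\phi_k)$ on at least half of $D$. Since $t_k\le\bar\tau k$, we obtain $B_k\ge ck^{-a}$. On the other hand,

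$$B_{k+1}\ge\langle\phi_{k+1},f-\chi_k\rangle=B_k-2\tau_ke_k .$$

It therefore suffices to prove $\liminf B_k=0$, for then $B_k\le2\bar\tau\sum_{j\ge k}e_j$.

Let $\delta>0$. The range of $K$ is dense in $L^2(D)$, so $\phi_0=v+Ku_0$ with $u_0\in L^2(D)$ and $\|v\|_{L^1}\le\delta$. Define $u_{k+1}=u_k+\tau_k(\chi_k-f)$. Then $\phi_k=v+Ku_k$, and $N_k=\langle Ku_k,u_k\rangle\ge0$ satisfies

$$N_{k+1}=N_k+2\tau_k\langle\phi_k-v,\chi_k-f\rangle+2\tau_k^2e_k\le N_k-2\tau_k(B_k-\delta-\bar\tau e_k).$$

Since $\sum\tau_k=\infty$ and $e_k\to0$, we conclude that $\liminf B_k\le\delta$.

The last assertion follows from Theorems 3.1 and 4.1 with $\beta=0$, because every $a>0$ is then admissible. ∎

## 6. Nonconvex functionals

Let $J_0$ be a smoothing functional whose gradient $q^0$ also satisfies (5). We do not assume convexity. For a weight $\mu\in C^\beta$ consider

$$J(\Omega)=J_0(\Omega)+\int_\Omega\mu(x)\,dx. \tag{17}$$

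The roughness is now supplied by $\mu$. Put

$$N(\psi)=q^0[\{\psi<0\}],\qquad \mathcal S_L=\{\psi\in C^0:\Lambda(\psi)\le L\}.$$

The sets $\mathcal S_L$ are closed. If $\psi=N(\psi)+\mu$, then $\{\psi<0\}$ is topologically stationary for $J$. By (5) and (16),

$$\|N(\psi)-N(\psi')\|_\theta\le ML\|\psi-\psi'\|_0\qquad\text{for }\psi,\psi'\in\mathcal S_L. \tag{18}$$

The next lemma adapts the finite-dimensional reduction of Smale (1965) to Lipschitz maps.

**Lemma 6.1** *Let $0\le\beta<r$. For almost every $\mu\in C^\beta$ and every $L\in\mathbf N$, there are a finite set $\mathcal Z\subset C^0$ and a constant $C$ such that*

$$\operatorname{dist}(\psi,\mathcal Z)\le C\|\psi-N(\psi)-\mu\|_0\qquad\text{for all }\psi\in\mathcal S_L .$$

*Proof.* It suffices to treat one $L$. Interpolation with a fine smooth partition of unity gives a bounded linear map $\Pi$ from $C^0$ into a finite-dimensional space $V\subset C^\infty(\overline D)$, with

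$$\|g-\Pi g\|_0\le(2ML)^{-1}\|g\|_\theta .$$

By (18), $N_1=N-\Pi N$ is $\frac12$-Lipschitz on $\mathcal S_L$. Its range is bounded and equicontinuous. The formula

$$N_1(\psi)(x)=\inf_{\psi'\in\mathcal S_L}\Big\{N_1(\psi')(x)+\tfrac12\|\psi-\psi'\|_0\Big\},$$

followed by truncation, extends $N_1$ to $C^0$ with the same properties. Extend $N_2=\Pi N$, coordinate by coordinate, to a bounded Lipschitz map $C^0\to V$. Put $F=\mathrm{id}-N_1-N_2$.

Let $\mathcal A_n$ be the set of $\mu$ for which there are $z_1,\dots,z_n\in F^{-1}(\mu)$ with

$$\min_i\|\psi-z_i\|_0\le n\|F(\psi)-\mu\|_0\qquad\text{for all }\psi\in C^0 .$$

The differences $z_i-\mu$ lie in a fixed compact set, so $\mathcal A_n$ is closed. It suffices to show that $\bigcup_n\mathcal A_n$ has full Lebesgue measure in every coset of $V$.

The map $S=(\mathrm{id}-N_1)^{-1}$ is a bi-Lipschitz bijection of $C^0$. The map $\Phi=F\circ S=\mathrm{id}-N_2\circ S$ preserves each coset of $V$. On a coset it is a bounded Lipschitz perturbation of the identity, and it is onto by Brouwer's theorem.

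By Rademacher's theorem and the area formula, for almost every $\mu$ in the coset, the restriction of $\Phi$ has an invertible derivative at every preimage of $\mu$. For such $\mu$, the fiber $\Phi^{-1}(\mu)$ is compact and discrete, hence finite. Moreover,

$$\operatorname{dist}(y,\Phi^{-1}(\mu))\le C\|\Phi(y)-\mu\|_0 \tag{19}$$

for all $y\in\mu+V$. This follows from invertibility of the derivatives near the fiber, from boundedness of $N_2$ near infinity, and from compactness in between.

For arbitrary $y\in C^0$ let $e=\Phi(y)-\mu$. Then $y-e\in\mu+V$ and $\|\Phi(y-e)-\mu\|_0\le C\|e\|_0$. So (19) holds on all of $C^0$, with a larger constant. Applying $S$ shows that $\mu\in\mathcal A_n$ for some $n$. ∎

**Theorem 6.1** *Let $J_0$ be smoothing and satisfy (5), and let $0\le\beta<r$. For almost every $\mu\in C^\beta$ the following holds. Apply Algorithm 2.1 with growing trial steps to (17), starting from any $\phi_0\in C^r$ with $\Lambda(\phi_0)<\infty$, for instance $\phi_0\equiv1$. Then there are a topologically stationary shape $\Omega_\infty$ and a number $\varrho\in(0,1)$ such that*

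$$|\Omega_k\triangle\Omega_\infty|+\|\psi_k-q[\Omega_\infty]\|_0\le C\varrho^k\qquad\text{for all }k\ge1 .$$

*Proof.* Let $\mu$ be irregular and satisfy the conclusion of Lemma 6.1. Lemma 2.1 uses only (4), so it applies to $J$, and $\tau_0>0$ is defined. For $k\ge1$,

$$\|\psi_k-\mu\|_r\le M+\|\phi_0\|_r/\tau_0 .$$

Hence all $\psi_k$ lie in one set $\mathcal S_L$. By (8) and Lemma 2.1, the algorithm is well defined and $\kappa_k\ge\kappa>0$.

By (9), $|\psi_{k+1}|\le|q_k|$ on $E_k$. Thus (8) gives $|E_k|\le C\varepsilon+P_k/\varepsilon$ for all $\varepsilon>0$, and so $|E_k|\le C\sqrt{P_k}$.

Let $d_k=\|q_k-\psi_k\|_0$. By (7), $\|\psi_{k+1}-\psi_k\|_0\le d_k$. For every $\delta>0$, interpolation together with (18) and (4) yields

$$\|q_{k+1}-q_k\|_0\le\delta\|q_{k+1}-q_k\|_\theta+C_\delta\|q_{k+1}-q_k\|_{L^1}\le\delta MLd_k+C_\delta'|E_k| .$$

Choose $\delta ML=\kappa/2$. Then (7) gives $d_{k+1}\le(1-\kappa/2)d_k+C\sqrt{P_k}$. Squaring and using (6), we obtain

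$$d_{k+1}^2\le(1-\kappa/2)d_k^2+C_1\big(J(\Omega_k)-J(\Omega_{k+1})\big). \tag{20}$$

Since $J$ is bounded below, $\sum d_k^2<\infty$.

By Lemma 6.1, $\operatorname{dist}(\psi_k,\mathcal Z)\le Cd_k\to0$. The set $\mathcal Z$ is finite and $\|\psi_{k+1}-\psi_k\|_0\to0$. Hence $\psi_k$ converges to a single $z\in\mathcal Z$, and $\|\psi_k-z\|_0\le Cd_k$ for large $k$. We have $z\in\mathcal S_L$, and (18) gives $z=N(z)+\mu$. Thus $\Omega_\infty=\{z<0\}$ is topologically stationary and $q[\Omega_\infty]=z$.

By (16), $E=\Omega_k\triangle\Omega_\infty$ lies in $\{|z|\le Cd_k\}$. Therefore $|E|+\|I\chi_E\|_0\le Cd_k$. In particular $J(\Omega_k)\downarrow J(\Omega_\infty)$, and

$$0\le J(\Omega_k)-J(\Omega_\infty)\le\int_E|z|\,dx+\frac M2|E|\,\|I\chi_E\|_0\le Cd_k^2 .$$

So $U_k=d_k^2+C_1(J(\Omega_k)-J(\Omega_\infty))$ satisfies $U_k\le Cd_k^2$ for large $k$. By (20), it also satisfies $U_{k+1}\le U_k-\frac\kappa2d_k^2$. Hence $U_k$ decays geometrically, and the assertion follows. ∎

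**Remark 6.1** Prevalent sets are dense, so the weight can be chosen with $\|\mu\|_0\le\delta$ for any $\delta>0$. The topological derivative of the unperturbed functional $J_0$ at $\Omega_\infty$ is then at least $-\delta$.

**Remark 6.2** Conditions (3) and (4) exclude perimeter terms, holes carrying boundary conditions, and unfiltered designs in the principal part of the state equation. Also, the functional in Theorem 5.1 depends on $\phi_0$. Whether almost every smooth initial function succeeds for a fixed convex functional remains open.
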